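# The Exact Minimax Ratio and Error Exponent in High Dimensional Classification with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang and Liang (2017) gave sufficient conditions for an Independence Rule to match the worst case Bayes error up to a factor $1+o(1)$. We determine how far such results can go, allowing arbitrary classifiers. Suppose there are $n$ observations per class, $s$ relevant features among $p$, and a diverging squared standardized distance $C$. The minimax expected error matches the Bayes error if and only if $C+s\log(p/s)=o(n)$. When the bound $\lambda$ on the eigenvalues of the correlation matrix is an integer, which includes independent features, we find the exact limit of the ratio of the two errors. It becomes infinite at $C=8\lambda n$, where the Bayes error is $e^{-n+o(n)}$. Beyond that point we find the exact minimax error exponent. It is attained by dividing by a power of the sample variances, and for strong signals every scale invariant classifier is exponentially worse.

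## 1 Introduction

In high dimensional data, many moderately informative features can together separate two classes almost perfectly. The Bayes error is then tiny, and a classifier should be judged by the ratio of its error to the Bayes error.

We observe independent vectors $X_{ki}\sim N_p(\mu_k,\Sigma)$, $i=1,\dots,n$, $k=1,2$, and classify a new observation $X$ that is equally likely to come from either class. Put $d=\mu_1-\mu_2$, $D=\operatorname{diag}(\Sigma)=\operatorname{diag}(\sigma_{ii})$ and $R=D^{-1/2}\Sigma D^{-1/2}$. Let $\hat\mu$ be the overall sample mean, $\hat d$ the sample mean difference, and $\hat D=\operatorname{diag}(\hat\sigma_{ii})$ the pooled sample variances. The $t$ statistics are $y=(Y_1,\dots,Y_p)^t=\sqrt{n/2}\,\hat D^{-1/2}\hat d$.

Bickel and Levina (2004) showed that ignoring correlations can be much better than estimating them. Fan and Fan (2008) showed that features must also be selected, and Greenshtein and Park (2009) used empirical Bayes shrinkage for this purpose. Ouyang and Liang (2017) studied the general Independence Rule, which chooses class 1 when
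$$(X-\hat\mu)^t\hat D^{-1/2}\hat\eta(y)>0. \tag{1}$$
Following Shao et al. (2011), they call a rule asymptotically optimal if the ratio of its error to the Bayes error tends to one, both taken in the worst case. For $s$-sparse $d$ and $C=d^tD^{-1}d\to\infty$, their sufficient conditions include $\varepsilon_nC=o(n)$. Here $\varepsilon_n$ is the estimation error of $\hat\eta$, which they bound by a multiple of $s\log(p/s)$. They remark that their rule is not optimal when $C$ grows quickly, but give no lower bound.

Existing lower bounds do not determine the ratio. Ingster et al. (2009) found the boundary for consistent sparse classification. For sparse $\Sigma^{-1}d$ and Mahalanobis distance $M\to\infty$, Cai and Zhang (2019) found the minimax excess risk $n^{-1}s\log p\cdot e^{-(1/8+o(1))M^2}$, under the product condition $M^2s\log p=o(n)$. Their parameter space and ours are not nested. Without sparsity, Ndaoud (2022) found the exact exponent for isotropic noise. Minsker et al. (2021) treated an unknown covariance, up to constant factors in the exponent. Classical expansions of the expected error, such as that of Okamoto (1963), keep the dimension and the distance fixed.

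In this paper we replace the product condition by a sum condition, which is necessary and sufficient. For integer $\lambda$ we then compute the limiting ratio, locate the point where it becomes infinite, and find the exponent beyond that point. For other $\lambda$ our upper and lower bounds on these three quantities leave a gap. To our knowledge, the exact ratio and the exponent are new even for independent features.

Section 2 states the results. Section 3 constructs the least favorable priors, Section 4 gives numerical values, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2 Relationship between the Minimax Error and the Bayes Error

Fix $\lambda\ge1$ and $0<k_1<k_2<\infty$. We use the parameter space of Ouyang and Liang, with their sparsity assumption included:
$$\Theta=\{(\mu_1,\mu_2,\Sigma):\ d^tD^{-1}d=C,\ \|d\|_0\le s,\ \Sigma\succ0,\ \lambda_{\max}(R)\le\lambda,\ k_1<\sigma_{ii}<k_2\}.$$
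The worst case Bayes error is $W_{OPT}=\Phi(-\sqrt{C/\lambda}/2)$. For $\lambda=1$ this is the Bayes error at every point of $\Theta$.

Let $W(\hat\delta,\theta)$ be the error of a classifier $\hat\delta$ given the training data, averaged over the two classes. Define
$$\overline W(\hat\delta)=\sup_{\theta\in\Theta}\mathbb E_\theta W(\hat\delta,\theta),\qquad \overline W^*=\inf_{\hat\delta}\overline W(\hat\delta).$$
The infimum includes nonlinear and randomized classifiers, which may know $C,s,\lambda,k_1,k_2$. We assume throughout:

**Condition 1.** As $n\to\infty$, we have $s\to\infty$, $p/s\to\infty$, $\log p=o(n)$ and $C\to\infty$.

The results are expressed through
$$L=\log(p/s),\qquad \tau_n=\frac{C}{8\lambda n},\qquad h_n=\frac{sL}{2\lambda n},\qquad r=\begin{cases}1,&\lambda\text{ an integer},\\2,&\text{otherwise}.\end{cases}$$
Thus $W_{OPT}=\Phi(-\sqrt{2n\tau_n})$. For $0<\alpha\le1$, the classifier $\hat\delta_\alpha$ chooses class 1 when
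$$\sum_{i:\,|Y_i|>b_n}\frac{(X_i-\hat\mu_i)\,\hat d_i}{\hat\sigma_{ii}^{\,\alpha}}>0,\qquad b_n^2=\frac{(2n-2)\{(p/s)^{1/(n-1)}-1\}}{1-L^{-1/2}}=(2+o(1))L. \tag{2}$$
For $\alpha=1$ this is rule (1) with hard thresholding. Finally, let
$$F(\tau)=\max\{e^{\tau},(1-\tau)^{-1/2}\}\quad(0\le\tau<1),\qquad F(\tau)=\infty\quad(\tau\ge1).$$

**Theorem 1.** *Suppose $\tau_n\to\tau\in[0,\infty]$ and $h_n\to h\in[0,\infty]$. Then*
$$e^{h+\tau/2}F(\tau/r)\le\liminf\frac{\overline W^*}{W_{OPT}}\le\limsup\frac{\overline W(\hat\delta_1)}{W_{OPT}}\le e^{h+\tau/2}F(\tau).$$
*In particular, for integer $\lambda$,*
$$\frac{\overline W^*}{W_{OPT}}\longrightarrow\begin{cases}e^{h+\tau/2}\max\{e^\tau,(1-\tau)^{-1/2}\},&\tau<1,\\ \infty,&\tau\ge1.\end{cases}$$

**Corollary 1.** *For every real $\lambda\ge1$, $\overline W^*/W_{OPT}\to1$ if and only if $C+s\log(p/s)=o(n)$. In that case, for every $\epsilon>0$,*
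$$\sup_{\theta\in\Theta}P_\theta\{W(\hat\delta_1,\theta)>(1+\epsilon)W_{OPT}\}\to0.$$

For example, $p=n^2$ and $s\asymp C\asymp n^{0.9}$ allow asymptotic optimality, although $Cs\log(p/s)$ is far larger than $n$.

**Remark 1.** The three factors have separate sources. The factor $e^h$ comes from features too weak to be found, $e^{\tau/2}$ from estimating the midpoint of the classes, and $F(\tau)$ from estimating the variances. None depends on $k_1$ or $k_2$.

**Remark 2.** The hardest signal changes at $\tau_*\approx0.797$, the positive root of $e^{-2\tau}=1-\tau$. Take $\lambda=1$. Below $\tau_*$, the strong part of the hardest signal is spread over many features. Above $\tau_*$, it sits on two.

When the ratio diverges, we measure the error on the exponential scale. Write
$$K(x,x')=\frac{(x+x')^2}{4xx'},\qquad\kappa=K(k_1,k_2),$$
$$J_\kappa(t)=\min_{1\le x\le\kappa}\Big(\frac tx+\log x\Big)=\begin{cases}t,&t\le1,\\1+\log t,&1\le t\le\kappa,\\ t/\kappa+\log\kappa,&t\ge\kappa.\end{cases}$$
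Let $J_\infty$ be the same minimum over all $x\ge1$.

**Definition 1.** A classifier is *scale invariant* if its decision is unchanged when each feature is multiplied by its own positive constant, in both the training data and $X$.

**Theorem 2.** *Suppose $\tau_n\to\tau<\infty$ and $\tau_n-h_n/n\to t>0$.*

*(a) With $\alpha=\min(1,\kappa/t)$,*
$$J_\kappa(t)\le\liminf\frac{-\log\overline W(\hat\delta_\alpha)}n\le\limsup\frac{-\log\overline W^*}n\le rJ_\kappa(t/r).$$

*(b) Every sequence of scale invariant classifiers satisfies $\limsup\{-n^{-1}\log\overline W(\hat\delta)\}\le rJ_\infty(t/r)$. Moreover, $\liminf\{-n^{-1}\log\overline W(\hat\delta_1)\}\ge J_\infty(t)$.*

*For integer $\lambda$, the minimax exponent is therefore $J_\kappa(t)$, and the best scale invariant exponent is $J_\infty(t)$.*

**Remark 3.** Every rule of the form (1) is scale invariant, including the DP and Sparse DP classifiers of Ouyang and Liang. For integer $\lambda$ and $t>\kappa$, all of them are exponentially worse than $\hat\delta_\alpha$, whatever the estimator $\hat\eta(y)$. For other $\lambda$ the same holds once $t$ is large, because $J_\kappa$ grows linearly and $J_\infty$ logarithmically.

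Raising sample variances to a power is a known form of shrinkage (Cui et al., 2005; Tong and Wang, 2007), which Pang et al. (2009) applied to diagonal discriminant analysis. Theorem 2 identifies a power that is minimax in exponent. The constant $\kappa$ enters through the Kantorovich inequality, which Bickel and Levina (2004) used to bound the cost of ignoring correlations.

## 3 Least Favorable Priors

Multiplying all features by one constant multiplies $k_1$ and $k_2$ by a common factor, so we may assume $k_1<1<k_2$. The prior has two independent parts, described below. Any remaining features are independent $N(0,1)$ in both classes.

### 3.1 Strong Features

Let $\ell=\lceil\lambda\rceil$. There is an $\ell\times r$ matrix $\Lambda$ with unit rows such that $\Lambda^t\Lambda$ is diagonal, with first and largest entry $\lambda$. For integer $\lambda$, take a column of ones. Otherwise take $\ell-1$ equal unit rows in $\mathbb R^2$ and rotate one more row from parallel to orthogonal. The largest eigenvalue moves continuously from $\ell$ to $\ell-1$. Stop at $\lambda$ and pass to the eigenbasis.

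Fix $m\ge1$. Draw precisions $\psi=(\psi_1,\dots,\psi_m)$ from a prior $\Pi$ supported on a compact subset of
$$\Big\{\psi:\ \sum_j\psi_j=m,\ \ k_1<1/\psi_j<k_2\Big\}.$$
Independently draw centers $c_j\sim N_r(0,\varsigma^2I)$, where $\varsigma$ will tend to infinity. There are $m$ independent blocks of $\ell$ features. Block $j$ equals $\Lambda f_j$, where
$$f_j\sim N_r(c_j\pm\beta e_1/2,\ \psi_j^{-1}I)$$
and the sign is determined by the class. Each block has correlation matrix $\Lambda\Lambda^t$. Together the blocks contribute $\lambda m\beta^2$ to $d^tD^{-1}d$, whatever the value of $\psi$.

### 3.2 Hidden Features

This part is the standard independent blocks prior of sparse estimation (see Donoho et al., 1992; Johnstone, 2019). Fix $\epsilon\in(0,1)$. Take $s'\le s-m\ell$ groups, each with $\lfloor(p-m\ell)/s\rfloor$ independent features of variance one.

In each group, one uniformly chosen feature has class means $\pm\beta_0/2$, where $\beta_0^2=4(1-\epsilon)L/n$. The others have mean zero. These groups contribute $C_0=s'\beta_0^2$. We require $C_0<C$ and choose $\beta$ so that $\lambda m\beta^2=C-C_0$.

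### 3.3 Constructing the Lower Bound

Put
$$A'=\frac{2n}{2n+1}\cdot\frac{C-C_0}{8\lambda},\qquad N=2nr-1.$$
In the *core experiment*, we draw $\psi\sim\Pi$ and a fair sign, and observe independent variables
$$Z_j\sim N\big(\pm\sqrt{2A'/m},\ \psi_j^{-1}\big),\qquad T_{jl}\sim N(0,\psi_j^{-1}),\qquad j\le m,\ l\le N.$$
Let $\mathcal B$ be the Bayes error for guessing the sign.

**Proposition 1.** *We have $\overline W^*\ge\Omega_n\mathcal B$, where $\Omega_n$ does not depend on $\Pi$. If $C_0=O(1)$, then $\Omega_n\to1$. If $C_0=O(n)$, then $\Omega_n\ge e^{-o(n)}$.*

For Theorem 1 we let $\psi$ fluctuate on the scale $n^{-1/2}$. For Theorem 2 we use two blocks whose variances may be exchanged.

## 4 Numerical Examples

The regime $C\asymp n$ occurs in the simulations of Ouyang and Liang. The designs in their Table 1 have $n=25$, $\lambda=1$ and $36\le C\le160$, so $0.18\le\tau_n\le0.8$. The tables below evaluate our limits for integer $\lambda$. They are not simulation results.

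| $\tau$ | 0.2 | 0.5 | 0.8 | 0.95 | 1 |
|---|---|---|---|---|---|
| Limit of $\overline W^*/W_{OPT}$ | 1.35 | 2.12 | 3.34 | 7.19 | $\infty$ |

Table 1: The minimax ratio when $h=0$.

| Bayes exponent $\tau$ | 0.5 | 1.5 | 4 | 10 |
|---|---|---|---|---|
| Minimax exponent | 0.50 | 1.41 | 3.01 | 6.85 |
| Best scale invariant exponent | 0.50 | 1.41 | 2.39 | 3.30 |
| Power $\alpha$ | 1 | 1 | 0.39 | 0.16 |

Table 2: Error exponents when $k_2/k_1=4$ and $h_n=o(n)$.

## 5 Discussion

For integer $\lambda$, hard thresholding in rule (1) attains the minimax constant whenever the limiting ratio is finite. No other estimator of the mean difference, and no use of the sample correlations, improves that constant. For very strong signals, improvement is possible only by giving up scale invariance.

Two questions remain. For noninteger $\lambda$ and finite $h$, we only locate the point where the ratio becomes infinite between $C=8\lambda n$ and $C=16\lambda n$. Also, rule (2) uses $s$, and its best power uses $t$ and $\kappa$. We have not studied adaptation to these quantities.

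## Appendix A. Proofs of the Upper Bounds

All $o(\cdot)$ and $O(\cdot)$ terms in this appendix are uniform over $\Theta$.

### A.1 Reduction to an Angle

Put $a=D^{-1/2}d$, $S=\{i:a_i\ne0\}$, $\hat S=\{i:|Y_i|>b_n\}$ and $\nu=2n-2$. We can write
$$\hat a=D^{-1/2}\hat d=a+\sqrt{2/n}\,z,\qquad \xi_i=\frac{\hat\sigma_{ii}}{\sigma_{ii}}=\frac1\nu\sum_{l=1}^\nu G_{li}^2,$$
where $z,G_1,\dots,G_\nu$ are independent $N_p(0,R)$ vectors, independent of $\hat\mu$.

Each tail of $\xi_i$ beyond a point $x$ has probability at most $e^{-(n-1)(x-1-\log x)}$. Since $\log p=o(n)$, for finite $\tau$ we can fix $B$ such that, for large $n$,
$$\mathcal G=\{B^{-1}\le\xi_i\le B\text{ for all }i\}\quad\text{satisfies}\quad P(\mathcal G^c)\le e^{-(\tau+1)n}. \tag{3}$$

In standardized coordinates, $\hat\delta_\alpha$ has weights
$$v_i=g_i\hat a_i1\{i\in\hat S\},\qquad g_i=\sigma_{ii}^{1-\alpha}\xi_i^{-\alpha}.$$
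Let $c=(v^ta)_+/(\|v\|\|a\|)$, with $c=0$ if $v=0$. When $c>0$,
$$W(\hat\delta_\alpha,\theta)=\tfrac12\Phi(-\Psi+\zeta)+\tfrac12\Phi(-\Psi-\zeta),\qquad\Psi=\frac{v^ta}{2\sqrt{v^tRv}}\ge c\sqrt{2n\tau_n}.$$
Here $\zeta$ is the error caused by $\hat\mu$, and it is $N(0,1/(2n))$ given $(\hat d,\hat D)$.

Let $W'$ be the same expression with $\Psi$ replaced by $c\sqrt{2n\tau_n}$, and put $W'=1$ when $c=0$. Then $W'\ge W(\hat\delta_\alpha,\theta)$. Also $W'\ge W_{OPT}$, because the expression is smallest at $\zeta=0$ and $c=1$. With $A=2n^2\tau_n/(2n+1)$,
$$\mathbb E(W'\mid\hat d,\hat D)=\Phi(-c\sqrt{2A})\ \text{ if }c>0,\qquad \mathbb E(W'\mid\hat d,\hat D)\le e^{-Ac^2}\ \text{ always}. \tag{4}$$

### A.2 Four Lemmas

Define the missed signal and the retained noise by
$$U=\sum_{i\notin\hat S}a_i^2,\qquad V=\sum_{i\in\hat S}(\hat a_i-a_i)^2.$$

**Lemma 1.** *For fixed $M,M'\ge0$,*
$$\log\mathbb E\big[e^{(MU+M'V)/(8\lambda)}1_{\mathcal G}\big]\le(M+o(1))h_n.$$

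*Proof.* We use the following case of Theorem 1(i) of Chen et al. (2015). If $\mathcal X_1,\dots,\mathcal X_p$ are jointly Gaussian standard normal vectors whose joint covariance is at most $\lambda I$, then
$$\mathbb E\prod_if_i(\mathcal X_i)\le\prod_i\big(\mathbb Ef_i(\mathcal X_i)^\lambda\big)^{1/\lambda}$$
for all nonnegative measurable $f_i$. This applies to $\mathcal X_i=(z_i,G_{1i},\dots,G_{\nu i})$, whose joint covariance is $R\otimes I$.

Let $U_i,V_i$ be the summands of $U,V$, and let $\eta_i=\sqrt{n/2}\,a_i$. Fix $u>0$. First,
$$\mathbb Ee^{uU_i1\{\xi_i\le B\}}-1=(e^{2u\eta_i^2/n}-1)\,P\big(|\eta_i+z_i|\le b_n\sqrt{\xi_i},\ \xi_i\le B\big).$$
Fix $\epsilon>0$ and distinguish three ranges.

- If $|\eta_i|\le(1+\epsilon)b_n$, the product is at most $\{4u(1+\epsilon)^2+o(1)\}L/n$.
- If $(1+\epsilon)b_n<|\eta_i|\le2\sqrt B\,b_n$, the first factor is $O(L/n)$. The probability tends to zero, because $b_n\to\infty$ and $\xi_i\to1$ in probability.
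- If $|\eta_i|>2\sqrt B\,b_n$, the probability is at most $2e^{-\eta_i^2/8}$, so the product is $O(1/n)$.

Since $\epsilon$ is arbitrary, the product is at most $(4u+o(1))L/n$. It vanishes for $i\notin S$.

Next, for every $i$, $\mathbb Ee^{uV_i}\le\mathbb Ee^{2uz_i^2/n}=1+O(1/n)$. For $i\notin S$, put $\epsilon_n=L^{-1/2}$ and bound the indicator of $\{z_i^2>b_n^2\xi_i\}$ by $\exp\{(1-\epsilon_n)(z_i^2-b_n^2\xi_i)/2\}$. Using $e^x-1\le xe^x$ and the definition of $b_n$,
$$\mathbb Ee^{uV_i}-1\le\frac{2u}n\Big(\epsilon_n-\frac{4u}n\Big)^{-3/2}\Big(1+\frac{(1-\epsilon_n)b_n^2}\nu\Big)^{-\nu/2}=O\Big(\frac{L^{3/4}s}{np}\Big).$$

Apply these estimates with $\lambda u$ in place of $u$. The product inequality gives
$$\log\mathbb E[e^{uU}1_{\mathcal G}]\le(4u+o(1))sL/n,\qquad\log\mathbb Ee^{uV}=o(sL/n).$$
Since $4sL/n=8\lambda h_n$, the Cauchy–Schwarz inequality finishes the proof. ∎

Let $K^*=\max_{i,j\in S}K(\xi_i,\xi_j)$.

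**Lemma 2.** *For $n\ge3$, $\mathbb E(K^*)^{n-2}\le ns^2$.*

*Proof.* Let $w>1$, $u_1=(w-1)/(2w)$ and $u_2=wu_1$. By Markov's inequality,
$$P(\xi_i\ge w\xi_j)\le\mathbb Ee^{\nu(u_1\xi_i-u_2\xi_j)/2}=\{(1-u_1)(1+u_2)+R_{ij}^2u_1u_2\}^{-\nu/2}\le K(w,1)^{-(n-1)}.$$
Hence $P(K^*\ge x)\le s^2x^{-(n-1)}$ for $x>1$. Integration gives $\mathbb E(K^*)^{n-2}\le1+(n-2)s^2$. ∎

We combine this with the Kantorovich inequality: for probability weights $q_i$ and numbers $0<g_-\le g_i\le g_+$,
$$\Big(\sum q_ig_i\Big)^2\Big/\sum q_ig_i^2\ge1/K(g_-,g_+). \tag{5}$$
To verify it, average $g_i^2+g_-g_+\le(g_-+g_+)g_i$ and apply the arithmetic–geometric mean inequality on the left.

The next lemma produces the function $F$. It shows that correlated variance estimates are no worse than the worst independent ones.

**Lemma 3.** *Let $\Gamma$ be positive semidefinite, with unit diagonal and entries in $[0,1]$. Let $q$ be a probability vector, and put $u=(\sqrt{q_i})$, $H=(u_i\Gamma_{ij}u_j)$ and $Q=I-uu^t$. For $0\le w<2$, the matrix $I-wQHQ$ is positive definite, and*
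$$\det(I-wQHQ)\ge\min\{e^{-w},\,1-w/2\}=F(w/2)^{-2}.$$

*Proof.* Let $\rho_1\ge\rho_2\ge\dots\ge0$ be the eigenvalues of $H$. Let $\pi_i$ be the squared coordinates of $u$ in an orthonormal eigenbasis. Both sequences sum to one. In an orthonormal basis beginning with $u$, the determinant is the $(1,1)$ cofactor of $I-wH$. Therefore
$$\det(I-wQHQ)=u^t\operatorname{adj}(I-wH)u=\sum_i\pi_i\prod_{j\ne i}(1-w\rho_j). \tag{6}$$

For $k\ge0$,
$$u^tH^ku=\sum_{i_0,\dots,i_k}q_{i_0}\cdots q_{i_k}\Gamma_{i_0i_1}\cdots\Gamma_{i_{k-1}i_k}.$$
Inserting the factor $\Gamma_{i_ki_0}\in[0,1]$ turns this sum into $\operatorname{tr}H^{k+1}$. Thus
$$\sum_i\pi_i\rho_i^k\ge\sum_i\rho_i^{k+1}. \tag{7}$$

*Case 1: $w\rho_1<1$.* Multiply (7) by $w^k$ and sum over $k$. By (6), the determinant is then at least
$$f(\rho)=\sum_i\rho_i\prod_{j\ne i}(1-w\rho_j).$$
We minimize $f$ over the simplex by an argument of Hoeffding (1956). Take a minimizer with the fewest nonzero coordinates. The function $f$ is symmetric and affine in each coordinate. With $\rho_i+\rho_j$ and the other coordinates fixed, it is therefore affine in $\rho_i\rho_j$. If $\rho_i,\rho_j$ were positive and unequal, minimality would force zero slope, and one of them could be moved to zero. So all nonzero coordinates are equal, and
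$$f\ge\inf_{m\ge1}(1-w/m)^{m-1}.$$

The value at $m=1$ is one. For $x=1/m\le1/2$, the logarithm of the value is
$$(x^{-1}-1)\log(1-wx)=-w+\sum_{k\ge1}w^k\Big(\frac1k-\frac w{k+1}\Big)x^k.$$
The coefficients in the sum change sign at most once, from positive to negative. The derivative does the same: either it is nonnegative, or dividing it by a suitable power of $x$ makes it nonincreasing. The minimum over $[0,1/2]$ is thus at an endpoint, where the values are $-w$ and $\log(1-w/2)$.

*Case 2: $w\rho_1\ge1$.* Then $\rho_1>1/2$, so $\rho_1$ is simple. Dividing (7) by $\rho_1^k$ and letting $k\to\infty$ gives $\pi_1\ge\rho_1$. For $j\ge2$ we have $0<1-w\rho_j\le1$, and the product of these factors is at least $1-w(1-\rho_1)>0$. Hence (6) is at least
$$\rho_1\{1-w(1-\rho_1)\}-(1-\rho_1)(w\rho_1-1)=1-2w\rho_1(1-\rho_1)\ge1-w/2.$$

The determinant is positive for all $w\in[0,2)$, so positive definiteness follows by continuity from $w=0$. ∎

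Put $q_i=a_i^2/C$ and
$$\Delta=\min_x\sum_{i\in S}q_i\Big(1-\frac x{\xi_i}\Big)^2=1-\frac{(\sum q_i/\xi_i)^2}{\sum q_i/\xi_i^2}.$$

**Lemma 4.** *If $s=o(n)$ and $0<\gamma<1$, then $\mathbb Ee^{\gamma n\Delta}\le F(\gamma)+o(1)$.*

*Proof.* All vectors and matrices are restricted to $S$. Fix $\gamma<\gamma'<\gamma''<1$, and let $\mathcal T=\{\max_{i\in S}|\xi_i-1|\le n^{-1/4}\}$. The chi-square tail bound shows that $P(\mathcal T^c)$ decays faster than any power of $n$.

By (5), $\Delta\le1-1/K^*\le\log K^*$. Lemma 2 then gives $\mathbb Ee^{\gamma'n\Delta}\le n^3$ for large $n$. By Hölder's inequality, $\mathbb E[e^{\gamma n\Delta}1_{\mathcal T^c}]\to0$.

Use the notation of Lemma 3 with $\Gamma_{ij}=R_{ij}^2$, which is positive semidefinite by the Schur product theorem. Put
$$\chi=\sqrt{2\gamma'n}\;Q\operatorname{diag}(u)(\xi-\mathbf 1).$$
Then $\|\chi\|^2/2=\gamma'n\sum q_i(\xi_i-\bar\xi)^2$, where $\bar\xi=\sum q_i\xi_i$. On $\mathcal T$, taking $x=\bar\xi$ in the definition of $\Delta$ shows that $\gamma n\Delta\le\|\chi\|^2/2$ for large $n$. Also $\|\chi\|\le\sqrt2\,n^{1/4}$ on $\mathcal T$.

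We linearize the square by a truncated Gaussian integral. Let $Z\sim N(0,I)$ be independent of the data. Choose $\varrho_n$ with $\sqrt s+n^{1/4}=o(\varrho_n)$ and $\varrho_n=o(\sqrt n)$. On $\mathcal T$,
$$\mathbb E_Z\big[e^{Z^t\chi}1\{\|Z\|\le\varrho_n\}\big]=e^{\|\chi\|^2/2}P_Z(\|Z+\chi\|\le\varrho_n)=(1-o(1))e^{\|\chi\|^2/2}.$$
Write $Z^t\chi=\omega^t(\xi-\mathbf 1)$ with $\omega=\sqrt{2\gamma'n}\operatorname{diag}(u)QZ$. It follows that
$$\mathbb E[e^{\gamma n\Delta}1_{\mathcal T}]\le(1+o(1))\,\mathbb E_Z\big[1\{\|Z\|\le\varrho_n\}\,\mathbb E_\xi e^{\omega^t(\xi-\mathbf 1)}\big]. \tag{8}$$

When $\|Z\|\le\varrho_n$, the Cauchy–Schwarz inequality gives $\|\omega\|_1\le\sqrt{2n}\,\varrho_n=o(n)$. Let $l_k$ be the eigenvalues of $(2/\nu)R^{1/2}\operatorname{diag}(\omega)R^{1/2}$. Since $R$ has unit diagonal,
$$\max_k|l_k|\le\frac{2\|\omega\|_1}\nu=o(1),\qquad\sum_kl_k=\frac2\nu\sum_i\omega_i,\qquad\sum_kl_k^2=\frac4{\nu^2}\omega^t\Gamma\omega.$$
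Consequently, for large $n$,
$$\log\mathbb E_\xi e^{\omega^t(\xi-\mathbf 1)}=-\frac\nu2\sum_k\{\log(1-l_k)+l_k\}=(1+o(1))\frac{\omega^t\Gamma\omega}\nu\le\gamma''Z^tQHQZ.$$
By Lemma 3, the right side of (8) is at most
$$(1+o(1))\det(I-2\gamma''QHQ)^{-1/2}\le F(\gamma'')+o(1).$$
Let $\gamma''\downarrow\gamma$. ∎

### A.3 Upper Bound in Theorem 1

We may assume $\tau<1$ and $h<\infty$. Then $s=o(n)$, because $L\to\infty$. Fix a small $\epsilon>0$. For large $n$,
$$\mathbb E(W'\mid\hat d,\hat D)\le\Phi(-\sqrt{2A})\,e^{(1+\epsilon)A(1-c^2)}. \tag{9}$$
To see this, note that $A\to\infty$ and that $x\Phi(-x)e^{x^2/2}$ is increasing on $(0,\infty)$. For $c\ge1/2$ this gives
$$\frac{\Phi(-c\sqrt{2A})}{\Phi(-\sqrt{2A})}\le c^{-1}e^{A(1-c^2)}\le e^{(A+2)(1-c^2)}.$$
For $c<1/2$, use the second bound in (4) and $\Phi(-\sqrt{2A})\ge e^{-A-3\epsilon A/4}$.

The quantity $C(1-c^2)$ is the squared distance from $a$ to the ray $\{xv:x\ge0\}$. Let $x_0$ be the minimizer defining $\Delta$. It is a weighted average of the $\xi_i$, so $0<x_0/\xi_i\le B^2$ on $\mathcal G$. The $i$th coordinate of $a-x_0v$ equals $a_i$ off $\hat S$. On $\hat S$ it equals $a_i(1-x_0/\xi_i)-(x_0/\xi_i)(\hat a_i-a_i)$. Therefore, on $\mathcal G$,
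$$C(1-c^2)\le U+(1+\epsilon)C\Delta+(1+\epsilon^{-1})B^4V.$$

Since $A\le C/(8\lambda)=n\tau_n$, the exponential in (9) is at most
$$\exp\{(1+\epsilon)^2n\tau_n\Delta\}\cdot\exp\Big\{\frac{(1+\epsilon)U+M'V}{8\lambda}\Big\}$$
for a constant $M'$. Apply Hölder's inequality with exponents $1+\epsilon$ and $1+\epsilon^{-1}$, followed by Lemmas 4 and 1. The event $\mathcal G^c$ is negligible by (3). We obtain
$$\limsup_n\sup_\theta\frac{\mathbb EW'}{\Phi(-\sqrt{2A})}\le F\big((1+\epsilon)^3\tau+\epsilon\big)\,e^{(1+\epsilon)h}.$$
Finally, $n\tau_n-A\to\tau/2$, so $\Phi(-\sqrt{2A})/W_{OPT}\to e^{\tau/2}$. Let $\epsilon\downarrow0$. ∎

### A.4 Upper Bounds on the Error in Theorem 2

Fix a small $\epsilon>0$, and let
$$\mathcal H=\mathcal G\cap\{U\le8\lambda(h_n+\epsilon n),\ V\le8\lambda\epsilon n\}.$$
Since $h_n=O(n)$, Lemma 1 and Markov's inequality give $P(\mathcal G\setminus\mathcal H)\le e^{-M\epsilon n+o(n)}$ for every fixed $M$. With (3), this yields $P(\mathcal H^c)\le2e^{-(\tau+1)n}$ for large $n$. This is negligible, because $J_\kappa(t)\le t\le\tau$.

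Put $v_i^0=g_ia_i1\{i\in\hat S\}$. On $\mathcal H$, the $g_i$ lie between two positive constants, and $C-U\ge8\lambda n(t-2\epsilon)$ for large $n$. Hence $\|v-v^0\|/\|v^0\|=O(\sqrt\epsilon)$.

By (5), the cosine between $v^0$ and $a$ is at least $\{(C-U)/(CK_g)\}^{1/2}$, where $K_g=\max_{i,j\in S}K(g_i,g_j)$. The function $\log K(e^x,1)=2\log\cosh(x/2)$ is even and convex, so
$$K_g\le\kappa^{1-\alpha}(K^*)^\alpha.$$
Thus, on $\mathcal H$,
$$Ac^2\ge n\{t\kappa^{\alpha-1}(K^*)^{-\alpha}-O(\sqrt\epsilon)\}.$$

Let $J=\min_{x\ge1}\{t\kappa^{\alpha-1}x^{-\alpha}+\log x\}$. By (4) and Lemma 2,
$$\mathbb E[W'1_{\mathcal H}]\le e^{O(\sqrt\epsilon)n}\,\mathbb Ee^{-(n-2)(J-\log K^*)}\le ns^2e^{-(n-2)J+O(\sqrt\epsilon)n}.$$
Since $ns^2=e^{o(n)}$ and $\epsilon$ is arbitrary, the exponent of $\hat\delta_\alpha$ is at least $J$.

For $\alpha=1$, $J=J_\infty(t)$, which equals $J_\kappa(t)$ when $t\le\kappa$. For $t>\kappa$ and $\alpha=\kappa/t$, the function being minimized has derivative $1-(\kappa/x)^\alpha$ with respect to $\log x$. Its minimum is at $x=\kappa$, so $J=J_\kappa(t)$. ∎

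## Appendix B. Proofs of the Lower Bounds

For laws $P,P'$, write $\operatorname{ov}=\int\min(dP,dP')$ and $\operatorname{aff}=\int\sqrt{dP\,dP'}$. The Bayes error for testing them is $\operatorname{ov}/2$. Under products, $\operatorname{aff}$ is multiplicative and $\operatorname{ov}$ is supermultiplicative. We also use Le Cam's inequality
$$\operatorname{ov}\ge1-\sqrt{1-\operatorname{aff}^2}\ge\operatorname{aff}^2/2. \tag{10}$$

### B.1 Proof of Proposition 1

*Singular covariances.* The prior may use singular matrices $\Sigma$. With $n$ fixed, replace each by $x\Sigma+\varepsilon I$, where $x\in[1-\varepsilon/k_1,1]$ solves $d^t(xD+\varepsilon I)^{-1}d=C$. We have $x\Sigma+\varepsilon I\preceq\lambda(xD+\varepsilon I)$, so for small $\varepsilon$ the new parameter lies in $\Theta$.

Removing the independent $N(0,\varepsilon I)$ noise cannot increase the Bayes error. As $\varepsilon\to0$, $N(\mu,x\Sigma)$ converges to $N(\mu,\Sigma)$ in total variation, uniformly. So $\overline W^*$ is at least the Bayes error under the prior of Section 3.

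Given the class of $X$, the strong and hidden features are independent. The Bayes error is therefore at least that of the strong features times $\Omega_n$, where $\Omega_n$ is the overlap of the two laws of the hidden training and test data.

*Strong features.* Observing $\Lambda f_j$ is equivalent to observing $f_j$. For each coordinate of $f_j$, transform its $2n+1$ observations into:

- their overall mean;
- the test value minus the training mean, divided by $\sqrt{1+1/(2n)}$;
- $2n-1$ orthonormal training contrasts, centered by their known means.

These are independent given $\psi$ and the class. Only the overall mean involves $c_j$. As $\varsigma\to\infty$, its total variation distance from $N(0,\varsigma^2)$ tends to zero, uniformly in $\psi$ and the class, so it can be discarded. What remains is the core experiment.

*Hidden features.* Consider one group, with relevant feature $I$. The training data reduce to independent variables $y_i\sim N(\eta1\{i=I\},1)$, where $\eta^2=2(1-\epsilon)L$. The posterior probabilities of $I$ are $\pi_i\propto e^{\eta y_i}$.

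In probability, $y_I/\sqrt{2L}\to\sqrt{1-\epsilon}$ and $\max_{i\ne I}y_i/\sqrt{2L}\to1$. Hence $\pi_I\to0$, and $\mathbb E\sum_i\pi_i^2=\mathbb E\pi_I\to0$.

The two predictive laws of the test vector are mixtures, with weights $\pi_i$, of normal laws with means $\pm\beta_0e_i/2$ and identity covariance. Each has chi-square divergence $(e^{\beta_0^2/4}-1)\sum_i\pi_i^2$ from the standard normal law. Squared Hellinger distance is at most chi-square divergence. By the triangle inequality, the affinity for one group is at least
$$1-2(e^{\beta_0^2/4}-1)\,\mathbb E\sum_i\pi_i^2=1-o(\beta_0^2),$$
where we used $\beta_0\to0$. The affinity for all groups is thus at least $e^{-o(C_0)}$, and (10) gives both claims about $\Omega_n$. ∎

### B.2 Lower Bound in Theorem 1

Since $\Phi(-x)e^{x^2/2}$ is decreasing,
$$\frac{\Phi(-\sqrt{2A'})}{W_{OPT}}\ge e^{n\tau_n-A'}=\exp\Big\{\frac{n\tau_n}{2n+1}+\frac{2n}{2n+1}\cdot\frac{C_0}{8\lambda}\Big\}. \tag{11}$$
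If $\tau=\infty$, take $m=1$ and $s'=0$. Then $\mathcal B=\Phi(-\sqrt{2A'})$, and (11) tends to infinity.

Now let $\tau<\infty$ and $m\ge2$. If $h<\infty$, take $s'=s-m\ell$, so that $C_0/(8\lambda)\to h'=(1-\epsilon)h$. If $h=\infty$, choose $s'$ so that $C_0/(8\lambda)$ tends to an arbitrary finite $h'$. This is possible because $\beta_0\to0$. In both cases $A'\to\infty$ and $A'/n\to\tau$.

Let $\psi=\mathbf 1+\sqrt{2/N}\,b$, where $b$ has a fixed compactly supported law $\Pi_0$ on $\mathbf 1^\perp\subset\mathbb R^m$. This prior is allowed for large $n$. Relative to $\psi=\mathbf 1$, the likelihood ratio of $(T_{jl})$ is
$$\exp\{-b^tG_n-\|b\|^2/2+o(1)\},\qquad G_{n,j}=\frac{\sum_lT_{jl}^2-N}{\sqrt{2N}}.$$
The remainder is deterministic and uniform in $b$. Under $\psi=\mathbf 1$, $G_n$ converges in law to $N_m(0,I)$.

The density of $Z$ is
$$e^{-A'}\prod_j\Big(\frac{\psi_j}{2\pi}\Big)^{1/2}\exp\Big\{-\frac12\sum_j\psi_jz_j^2\pm\sqrt{2A'/m}\;\psi^tz\Big\}.$$
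Substitute $z=x\mathbf 1/\sqrt{2A'm}+z'$ with $z'\in\mathbf 1^\perp$. Then $dz=dx\,dz'/\sqrt{2A'}$, and
$$\sqrt{2A'/m}\;\psi^tz=x+\sqrt{w_n}\,b^tz',\qquad w_n=\frac{4A'}{mN}\to w=\frac{2\tau}{rm}.$$
Divide the density of $(x,z')$ by $\Phi(-\sqrt{2A'})\sim e^{-A'}/\sqrt{4\pi A'}$. The result converges to $\varphi(z')e^{\pm(x+\sqrt w\,b^tz')}$, locally uniformly in $(b,x,z')$. Here $\varphi$ is the standard normal density on $\mathbf 1^\perp$.

The error $\mathcal B$ is half the integral of the smaller of the two mixture densities. Skorokhod's representation and Fatou's lemma give
$$\liminf\frac{\mathcal B}{\Phi(-\sqrt{2A'})}\ge\frac12\,\mathbb E\int_{\mathbb R}\min(e^xM_+,e^{-x}M_-)\,dx=\mathbb E\sqrt{M_+M_-},$$
where $G,Z'$ are independent standard normal vectors on $\mathbf 1^\perp$, and
$$M_\pm=\int\exp\{b^t(-G\pm\sqrt w\,Z')-\|b\|^2/2\}\,\Pi_0(db).$$

Take for $\Pi_0$ the law $N(0,\sigma^2I)$ on $\mathbf 1^\perp$, conditioned on a centered ball. Put $\rho=\sigma^2/(1+\sigma^2)$. As the radius grows,
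$$\sqrt{M_+M_-}\to(1-\rho)^{(m-1)/2}\exp\{\rho(\|G\|^2+w\|Z'\|^2)/2\}.$$
This limit has expectation $(1-\rho w)_+^{-(m-1)/2}$, read as $\infty$ when $\rho w\ge1$. Apply Fatou's lemma again and let $\rho\uparrow1$. With Proposition 1 and (11),
$$\liminf\frac{\overline W^*}{W_{OPT}}\ge e^{h'+\tau/2}\Big(1-\frac{2\tau}{rm}\Big)_+^{-(m-1)/2}.$$
The last factor equals $(1-\tau/r)_+^{-1/2}$ at $m=2$, and tends to $e^{\tau/r}$ as $m\to\infty$. Letting $h'\uparrow h$ completes the proof. ∎

### B.3 Lower Bounds on the Error in Theorem 2

Fix $1<x<\kappa$ and put $u=\sqrt{1-1/x}$. Since $K(1+u,1-u)=x<\kappa$, a common rescaling gives
$$k_1<(1+u)^{-1}<(1-u)^{-1}<k_2.$$
Take $m=2$ and $s'=s-2\ell$, so that $A'/n\to t+\epsilon(\tau-t)$. Let $\Pi$ be uniform on $(1+u,1-u)$ and $(1-u,1+u)$.

Let $P$ be the law of the core experiment under the first vector and the plus sign. Let $P'$ be its law under the second vector and the minus sign. Then $\mathcal B\ge\operatorname{ov}(P,P')/4$. Each $T_{jl}$ has affinity $x^{-1/4}$, and each $Z_j$ has affinity $x^{-1/4}e^{-A'/(2x)}$. Hence
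$$\operatorname{aff}(P,P')=x^{-nr}e^{-A'/x}.$$

We apply the usual Chernoff tilting. Let $\tilde P$ be the probability law proportional to $\sqrt{dP\,dP'}$, and let $\mathcal L=\log(dP/dP')$. Then
$$\operatorname{ov}(P,P')=\operatorname{aff}(P,P')\,\mathbb E_{\tilde P}e^{-|\mathcal L|/2}.$$
Exchanging the two blocks and negating $Z$ exchanges $P$ and $P'$, so $\mathbb E_{\tilde P}\mathcal L=0$.

Under $\tilde P$, all coordinates are independent normal variables with variance one. After centering them, $\mathcal L$ is a sum of $2N+2$ independent quadratics with bounded leading coefficients. Only the two involving $Z$ can have linear terms, with coefficients $O(\sqrt n)$. Thus $\operatorname{Var}_{\tilde P}\mathcal L=O(n)$, and Jensen's inequality gives $\mathbb E_{\tilde P}e^{-|\mathcal L|/2}\ge e^{-O(\sqrt n)}$.

Apply Proposition 1 and let $\epsilon\downarrow0$ to get
$$\limsup\frac{-\log\overline W^*}n\le\frac tx+r\log x.$$
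The infimum over $1<x<\kappa$ is $rJ_\kappa(t/r)$, which proves (a).

The risk of a scale invariant classifier is unchanged when the features are rescaled separately. Its worst case risk is therefore the same for all $k_1<k_2$. The last bound applies to it with every $x>1$, which proves (b). ∎

### B.4 Proof of Corollary 1

The condition $C+sL=o(n)$ means $\tau=h=0$, and then both bounds in Theorem 1 equal one. If it fails, some subsequence has limits with $\tau+h>0$, and the lower bound exceeds one along it.

When $\tau=h=0$, Appendix A.3 gives $\sup_\theta\mathbb EW'/W_{OPT}\to1$. The variable $W'/W_{OPT}-1$ is nonnegative, and $W(\hat\delta_1,\theta)\le W'$. Markov's inequality proves the last claim. ∎
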